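# The Cost of Operationally Incremental Learning with Weighted Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study learners that read all labelled words over $q\ge 2$ letters in length-lexicographic order, keep or discard each case on arrival, and assign weights to the cases kept. A containment decision list whose words have length at most $k$ is expressible by fewer than $2q^k$ weighted cases. Yet any such learner for the class of all lists must, in the worst case, keep $q^{(2-o(1))k}$ cases as $k$ grows. For every $1<\lambda<q$, it must keep more than $q^{\lambda^k}$ cases for infinitely many $k$. A single learner shows that the constants $2$ and $q$ are optimal.

## 1 Introduction

Jantke [Jan93] distinguishes two restrictions on a learning device. An **informationally incremental** learner cannot inspect past data. An **operationally incremental** learner may inspect them, but is limited in what it can do with them. In case-based learning, the limitation is that a case passed over cannot be put into the case base later. Theorem 5 of [Jan93] states that containment decision lists are not learnable in this manner from arbitrarily ordered cases.

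The present paper asks how much of this obstacle remains when the cases arrive in the standard ordering, shorter words first. In this ordering the two restrictions can be told apart precisely. A learner that keeps every case it mispredicts can reconstruct its whole history, so it lacks no information. Nevertheless, the operational restriction costs an entire exponential in storage.

We consider similarity measures given by one weight per case. Under these measures a case base is itself a containment decision list. Let the *width* of a list be the length of its longest word. If the width is known to be at most $k$, fewer than $2q^k$ cases suffice. A learner for all lists does not know $k$. Writing $\operatorname{cost}(k)$ for the largest number of cases it keeps on a target of width at most $k$, we prove

$$\liminf_{k\to\infty}\frac{\log_q \operatorname{cost}(k)}{k}\ \ge\ 2,
\qquad
\limsup_{k\to\infty}\frac{\log_q\log_q \operatorname{cost}(k)}{k}\ \ge\ 1 .$$

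These bounds hold even for noncomputable learners that see the whole history and may misclassify finitely many words in the limit. Conversely, one computable learner, exact and incremental in both senses, attains equality in both.

The closest earlier work is the following. Globig and Lange [GL94] and Globig, Jantke, Lange, and Sakakibara [GJLS97] study case-based representability and learnability of indexed families. The former also bound the size of case bases under a fixed similarity measure. Sakakibara, Jantke, and Lange [SJL94] obtain learnability results by tuning a few parameters of the measure, and they point out the need to exclude encoding tricks. Porat and Feldman [PF91] study learning automata from ordered examples. To my knowledge, no earlier work determines how many weighted cases must be *collected* to learn containment decision lists.

## 2 Case-Based Learning on the Standard Ordering

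### 2.1 Lists and Weighted Cases

Fix an alphabet $\mathbf A$ of $q\ge2$ letters, among them $a$ and $b$. Write $v\preceq z$, and say that $z$ *contains* $v$, if $v$ is a factor of $z$. Languages are subsets of $\mathbf A^+$.

**Definition 1**

A *containment decision list* $X$ is a finite sequence of nodes $(w,d)\in\mathbf A^+\times\{0,1\}$, followed by a default node $(\varepsilon,d_0)$. The *deciding node* of $z$ is the first node whose word is contained in $z$. Its label is $X(z)$, and $\mathbf L(X)=\{z\in\mathbf A^+: X(z)=1\}$. The class of all lists is $\mathcal{DL}$, and the class of those of width at most $k$ is $\mathcal{DL}_k$.

In [Jan93] the default is the opposite of the last label. This gives the same languages at every width $k\ge1$, since repeating the last word with the opposite label changes only the default.

A *case base* $\mathbf{CB}$ is a finite set of labelled nonempty words. Following [Jan93], a word $z$ belongs to $\mathbf L(\mathbf{CB},\sigma)$ if some positive case has a similarity to $z$ that is positive and exceeds that of every negative case. A *weight measure* has the form

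$$\sigma(v,z)=\begin{cases}\omega(v)&\text{if } v\preceq z,\\ 0&\text{otherwise,}\end{cases}\qquad \omega(v)\in(0,1].$$

Sorting $\mathbf{CB}$ by decreasing weight, with negative cases first among ties, gives a list with default $0$ that accepts $\mathbf L(\mathbf{CB},\sigma)$. Every ordering of $\mathbf{CB}$ arises in this way.

**Lemma 1**

*Let $X\in\mathcal{DL}_k$ with $k\ge1$. Label a finite set $W\subset\mathbf A^+$ according to $X$, and sort it by the positions of the deciding nodes in $X$.*

1. *If $W$ consists of all nonempty words of length at most $k$, the resulting list accepts $\mathbf L(X)$.*
2. *If $W=\mathbf A^\ell$ with $\ell\ge k$, it agrees with $X$ on all words of length at least $\ell$.*

**Proof:** In both situations, the word $z$ in question has a factor in $W$ with the same deciding node as $z$. No factor of $z$ has an earlier deciding node. Hence the first member of $W$ contained in $z$ has label $X(z)$. ∎

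Thus fewer than $2q^k$ cases suffice for any list of width at most $k$. This is the right order, since a correctly labelled case base for $\mathbf A^k\mathbf A^*$ must include all of $\mathbf A^k$.

Some restriction on the measure is necessary for our lower bounds. The class $\Sigma$ of [Jan93] admits every computable $\sigma$ that is positive exactly when $v\preceq z$, and such a measure can encode the target. Indeed, read the words in order of length, and keep a case only if it contains no stored case with the same label. For $X\in\mathcal{DL}_k$, only words of length at most $k$ are kept. For $v\preceq z$, put $\sigma(v,z)=1$ if $X(v)=X(z)$, and $\sigma(v,z)=1/2$ otherwise. Then $\mathbf L(\mathbf{CB},\sigma)=\mathbf L(X)$, with all the work done by the measure.

### 2.2 Collecting Cases

The *standard informant* of a language presents all nonempty words once, with their labels, in length-lexicographic order.

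**Definition 2**

A *collector* $M$ is any mapping that decides, for each nonempty finite initial segment of a standard informant, whether to keep its last case. Let $\mathbf{CB}_M(X)$ be the set of cases kept on the standard informant of $\mathbf L(X)$.

The collector is *successful* if, for every $X\in\mathcal{DL}$,

1. $\mathbf{CB}_M(X)$ is finite, and
2. some list whose nonempty words all come from $\mathbf{CB}_M(X)$ accepts a finite variant of $\mathbf L(X)$.

Its cost is the nondecreasing function

$$\operatorname{cost}_M(k)=\max_{X\in\mathcal{DL}_k}|\mathbf{CB}_M(X)| .$$

This definition is deliberately weak. The collector need not find the list in condition 2, and that list may even relabel the stored words. In particular, any machine that learns $\mathcal{DL}$ in the sense of Definition 10 of [Jan93], on standard informants and with weight measures, yields a successful collector.

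## 3 Limitations of Operationally Incremental Learning

Both lower bounds use a node that has no effect until long after its word has been presented. The collector discards that word, and must later replace it by very many of its extensions. We first quantify this replacement.

### 3.1 Replacing a Missing Case

Fix $m\ge4$ and put

$$\Delta=b\,\mathbf A^{m-2}\,b,\qquad Q=|\Delta|=q^{m-2}\ge4 .$$

The members of $\Delta$ are called *digits*. No word in $\Delta^*$ contains $a^m$. For $t\ge1$ and $x\in\Delta^t$, let

$$v_x=a^m\,x\,a^m,\qquad r=|v_x|=m(t+2).$$

Since $v_x$ has length $r$ and begins and ends with $a$,

$$\text{no occurrence of } v_x \text{ overlaps an occurrence of } b^r. \tag{1}$$

An *$x$-witness* is a word that contains $v_x$ and has exactly two occurrences of $a^m$. A word is an $x$-witness for at most one $x$. A word is *free* if it does not begin with a letter other than $b$ and does not contain $a^{m+1}$. The empty word is free.

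The next lemma is an inequality of Kraft's type.

**Lemma 2**

*Let $E\subseteq\Delta^t$, let $s$ be a word, and let $L$ be a language such that, for every free $y$,*

$$s\,b^r y\in L\iff y\text{ contains no }v_x\text{ with }x\in E .$$

*Let $Y$ be a list accepting a finite variant of $L$. Then, for every $x\in E$,*

$$\sum_{w}Q^{-|w|/m}\ \ge\ Q^{-(t+4)}, \tag{2}$$

*where $w$ ranges over the distinct words of $Y$ that are $x$-witnesses.*

**Proof:** Choose $n_0$ such that $Y$ agrees with $L$ on all words of length at least $n_0$. Call a word *good* if it belongs to $L$, has length at least $n_0$, and has the form $sb^ry$ with $y$ free. Good words exist, since $y$ may be a long power of $b$.

Let $p$ be the earliest node of $Y$ that decides a good word, and let $g$ be such a word. Then $p$ has label $1$, and no node before $p$ occurs in any good word.

Fix $x\in E$ and an integer $n$ exceeding the width of $Y$. For $x',x''\in\Delta^n$, consider

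$$z=g\,b^r x'\,v_x\,x''.$$

By the hypothesis on $L$, the list $Y$ rejects $z$. As $p$ occurs in $z$, the deciding node of $z$ precedes $p$. Its word $w$ therefore occurs in no good word.

Let $v'$ and $v''$ result from $v_x$ by deleting its last and its first letter, respectively. The words

$$g\,b^r x'v'\qquad\text{and}\qquad g\,b^r v''x''$$

are good. This follows from (1), because $x'v'$ and $v''x''$ each have only one occurrence of $a^m$.

An occurrence in $z$ that does not cover the displayed $v_x$ is a factor of one of these two good words. Consequently, $w=w_1v_xw_2$, where $w_1$ is a suffix of $x'$ and $w_2$ is a prefix of $x''$. In particular, $w$ is an $x$-witness.

Now choose $x'$ and $x''$ independently and uniformly. A fixed $x$-witness $w$ has a unique decomposition $w_1v_xw_2$. The probability that $w_1$ is a suffix of $x'$ and $w_2$ is a prefix of $x''$ is at most

$$Q^{-\lfloor |w_1|/m\rfloor-\lfloor |w_2|/m\rfloor}\le Q^{2-(|w|-r)/m}=Q^{t+4}\,Q^{-|w|/m}.$$

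For every choice, this event occurs for some $x$-witness of $Y$. The union bound gives (2). ∎

### 3.2 A Bound for All Widths

**Theorem 1**

*Every successful collector $M$ satisfies $\operatorname{cost}_M(k)\ge q^{(2-o(1))k}$.*

**Proof:** Fix $m\ge4$. Put $u=a^{m+1}$, and let $H=[(u,1)]$ with default $0$. Since $\mathbf{CB}_M(H)$ is finite, it has no word of length at least $r=m(t+2)$ once $t$ is large. For such $t$, define

$$F=\{cu: c\in\mathbf A\}\ \cup\ \{ub^ic: 0\le i<r,\ c\in\mathbf A\setminus\{b\}\}.$$

Let $T$ consist of the words of $F$ with label $1$, then all $v_x$ for $x\in\Delta^t$ with label $0$, then $(u,1)$, and default $0$. Its width is $r+m+1$.

Suppose that $H$ and $T$ differ on $z$. Then $z$ contains $u$ and some $v_x$, but no word of $F$. Hence $z$ is a prefix of $ub^r$ or begins with $ub^r$. The word $ub^r$ does not contain $v_x$, so by (1) the occurrence of $v_x$ lies entirely after this prefix. Thus $|z|>2r$.

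The collector therefore makes the same decisions for $H$ and $T$ on all words of length at most $2r$. Witnesses have length at least $r$, so every witness in $\mathbf{CB}_M(T)$ has length greater than $2r$.

For free $y$, the word $ub^ry$ contains no member of $F$. By (1), Lemma 2 applies to $\mathbf L(T)$ with $s=u$ and $E=\Delta^t$. For a list built from $\mathbf{CB}_M(T)$, each term of (2) is below $Q^{-2(t+2)}$. There are thus at least $Q^t$ stored $x$-witnesses for each of the $Q^t$ choices of $x$. Hence, for all large $t$,

$$\operatorname{cost}_M\bigl(m(t+3)+1\bigr)\ge Q^{2t}.$$

By monotonicity, $\liminf_k k^{-1}\log_q\operatorname{cost}_M(k)\ge 2(m-2)/m$. Since $m$ was arbitrary, the theorem follows. ∎

### 3.3 A Doubly Exponential Bound

The node $v_x$ above stays hidden only up to about twice its length. No fixed list $H$ can do better, as Lemma 5 will show.

We therefore use a language that no list accepts, but whose restriction to lengths at most $N$ agrees with a list of width only slightly above $\log_qN$. On this language, an economical collector has to remain economical forever. The language consists of prefixes of a counter word in the style of Champernowne [Cha33].

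Identify the digits with $0,\dots,Q-1$. Let $\langle i\rangle_j\in\Delta^j$ be the $j$-digit representation of $i$, most significant digit first. For $j\ge1$ and $0\le i<Q^j$, the *record* $R(j,i)$ is $\langle i\rangle_j\,a^{m+j}$. Put

$$B_j=R(j,0)R(j,1)\cdots R(j,Q^j-1),\qquad P_J=B_1\cdots B_J,\qquad P=B_1B_2\cdots,$$

$$N_J=|P_J|,\qquad h_J=(m+2)(J+2).$$

From $|B_J|=Q^J((m+1)J+m)$ and $Q\ge4$ we obtain

$$|B_J|\ge h_J,\qquad N_J\ge mQ^J. \tag{3}$$

Call $ba^{m+j}b$ the *$j$-marker*. In any occurrence of it in $P$, the run of $a$'s is the end of a record $R(j,i)$.

**Lemma 3**

*Every factor $W$ of $P_J$ of length $h_J$ contains a $j$-marker for some $1\le j\le J$, and occurs exactly once in $P$.*

**Proof:** A marker starts at the last letter of each counter $\langle i\rangle_j$. Any $(m+1)J+m$ consecutive positions of $P_J$ include such a position. The marker starting there extends at most $m+J+1$ positions further. These two numbers sum to at most $h_J$, which proves the first claim.

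Write $W=W_1a^{m+j}W_2$, displaying the run of this marker. Then $|W_1|+|W_2|\ge m(j+1)$. Hence $e_1=\lfloor |W_1|/m\rfloor$ and $e_2=\lfloor |W_2|/m\rfloor$ satisfy $e_1+e_2\ge j$.

In any occurrence of $W$, the displayed run ends some record $R(j,i)$. The next $j$ digits spell $(i+1)\bmod Q^j$. This also holds for the last record of $B_j$, since $B_{j+1}$ starts with zeros.

If $e_1\ge j$, then $W_1$ shows $i$. Otherwise, $W_1$ shows the last $e_1$ digits of $i$, which determine the last $e_1$ digits of $(i+1)\bmod Q^j$. The remaining $j-e_1$ digits of that number are shown by $W_2$. In either case $W$ determines $i$, and hence the position of the occurrence. ∎

From now on, $u$ denotes the prefix of $P$ of length $h_1$. Let $L_\infty$ be the set of finite prefixes of $P$ of length at least $|u|$.

Given $J\ge1$, choose the least $t\ge1$ with $r=m(t+2)\ge h_{J+1}$. Let $S$ be the set of all factors of words $P_{J+1}y$ with $y$ free. For $x\in\Delta^t$, the list $X_{J,x}$ consists, in this order, of

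1. all words of length at most $h_J+1$ outside $S$, with label $0$;
2. the node $(v_x,0)$;
3. the node $(u,1)$, followed by default $0$.

Its width is at most $k_J=(m+2)(J+4)$.

**Lemma 4**

*The language of $X_{J,x}$ satisfies the hypothesis of Lemma 2 with $s=P_{J+1}$ and $E=\{x\}$. It agrees with $L_\infty$ on all words of length at most $N_J$.*

**Proof:** The word $v_x$ has length at least $h_{J+1}$ and contains no marker. By Lemma 3, it does not occur in $P_{J+1}$. For free $y$, the word $P_{J+1}b^ry$ contains $u$, and all its factors lie in $S$. By (1), it contains $v_x$ exactly when $y$ does. This proves the first assertion. Likewise, every member of $L_\infty$ of length at most $N_J$ contains $u$, lies in $S$, and avoids $v_x$, so it is accepted.

For the converse, let $W$ be either $u$ or a factor of $P_J$ of length $h_J$. We claim that $W$ occurs exactly once in $P_{J+1}y$ whenever $y$ is free. By Lemma 3, $W$ contains a $j$-marker with $j\le J$. As $y$ is free, the run of this marker must end a record of $P_J$. By (3), $|B_{J+1}|\ge h_J\ge|W|$, so the occurrence lies within $P_{J+1}$. Lemma 3 now gives the claim.

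Let $z$ be accepted, with $|z|\le N_J$. It contains $u$, and all its factors of length at most $h_J+1$ lie in $S$. By the claim, no word $cu$ with $c\in\mathbf A$ lies in $S$, so $z$ begins with $u$. The prefix of $z$ of length $\min(|z|,h_J)$ lies in $S$ and begins with $u$. It is therefore a prefix of $P$.

Suppose that $z$ and $P$ share their first $n$ letters, where $h_J\le n<|z|$. The last $h_J$ of these letters form a factor of $P_J$. By the claim, its only extension in $S$ by one letter to the right uses the next letter of $P$. Thus $z$ and $P$ share their first $n+1$ letters. By induction, $z\in L_\infty$. ∎

**Theorem 2**

*For every successful collector $M$ and every $\lambda$ with $1<\lambda<q$, there are infinitely many $k$ with*

$$\operatorname{cost}_M(k)>q^{\lambda^k}.$$

**Proof:** Suppose that $\operatorname{cost}_M(k)\le q^{\lambda^k}$ for all large $k$. Choose $m\ge4$ with $\lambda^{m+2}<q^{m-2}=Q$. Then

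$$\operatorname{cost}_M(k_J)\le q^{o(Q^J)}. \tag{4}$$

Let $C$ be the set of words that $M$ keeps on the standard informant of $L_\infty$. By Lemma 4, $C$ and $\mathbf{CB}_M(X_{J,x})$ have the same words of length at most $N_J$, whatever $x$ is. In particular, there are at most $\operatorname{cost}_M(k_J)$ such words. Grouping the words of $C$ by the length intervals $(N_J,N_{J+1}]$, and using (3) and (4), we get

$$\sum_{w\in C}Q^{-|w|/m}\ \le\ \operatorname{cost}_M(k_1)+\sum_{J\ge1}\operatorname{cost}_M(k_{J+1})\,Q^{-Q^J}\ <\ \infty. \tag{5}$$

Now fix $J$, with its associated $t$ and $r$. For each $x\in\Delta^t$, apply Lemma 2 to the list that Definition 2 provides for $X_{J,x}$. Add the resulting $Q^t$ inequalities.

Witnesses of length at most $N_J$ belong to the common set $C$. Each has length at least $r$ and is counted for at most one $x$. For each $x$, the longer witnesses number at most $\operatorname{cost}_M(k_J)$, and each contributes at most $Q^{-Q^J}$. Therefore

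$$Q^{-4}\ \le\ \sum_{w\in C,\ |w|\ge r}Q^{-|w|/m}\ +\ Q^t\operatorname{cost}_M(k_J)\,Q^{-Q^J}. \tag{6}$$

Let $J\to\infty$. The first term on the right tends to $0$ by (5), since $r\to\infty$. The second tends to $0$ by (4), since $t=O(J)$. The left side is a positive constant, a contradiction. ∎

Each list used in this proof has just one positive node.

Both theorems also hold for a randomly chosen successful collector, with cost defined as the largest *expected* size of the case base. In Theorem 1, for large $t$, the set $\mathbf{CB}_M(H)$ has no word of length at least $r$ with probability at least $1/2$. In Theorem 2, one takes expectations in (5) and (6).

## 4 An Optimal Incremental Learner

### 4.1 How Long a Difference Can Stay Hidden

The upper bound rests on an estimate that is exponential only in the *smaller* of two widths. Its proof uses the familiar removal of a cycle from a path in a de Bruijn graph.

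**Lemma 5**

*Let $1\le j\le k$. If $X\in\mathcal{DL}_j$ and $Y\in\mathcal{DL}_k$ accept different languages, they differ on a nonempty word of length at most $2k+2q^j+3j$.*

**Proof:** Let $z$ be a shortest nonempty word on which they differ, and suppose it is longer than claimed. Let $u$ and $v$ be the words of its deciding nodes in $X$ and $Y$, respectively.

No proper nonempty factor of $z$ contains both $u$ and $v$, since it would have the same deciding nodes. As $|z|>k$, one of $u,v$ is therefore a prefix of $z$ and the other a suffix. Reversing all words if necessary, assume that $v$ is a prefix and $u$ a suffix.

Write $w^-$ for $w$ without its last letter, and put $d=Y(z)$. Then $Y(z^-)=d$, and by minimality $X(z^-)=d$. Mark an occurrence in $z^-$ of the word that decides $z^-$ in $X$.

Disregard the first $k$ letters of $z$, the last $k$ letters, and the marked occurrence. At most two stretches remain, of total length greater than $2q^j+2j$. One has length at least $q^j+j$, so it contains two occurrences of the same word of length $j$, starting at positions $i<i'$. Delete positions $i,\dots,i'-1$ to obtain a shorter word $y$.

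The words $y$ and $z$ have the same first $k$ and last $k$ letters, and $y^-$ retains the marked occurrence. Every factor of $y$ of length at most $j$ occurs in $z$, and the same holds for $y^-$ and $z^-$. It follows that $X(y)=1-d$ and $X(y^-)=d$. By minimality of $z$,

$$Y(y)=1-d,\qquad Y(y^-)=d .$$

Let $(f,1-d)$ decide $y$ in $Y$. The word $f$ does not occur in $y^-$, so it is a suffix of $y$. Since $|f|\le k$, it is also a suffix of $z$. Since $v\preceq y$, the node $(f,1-d)$ precedes $(v,d)$. But then $(v,d)$ does not decide $z$, a contradiction. ∎

### 4.2 The Learning Strategy

**Theorem 3**

*There is a computable learner $M$ that identifies every language $\mathbf L(X)$, $X\in\mathcal{DL}$, exactly in the limit from its standard informant, using weight measures. Each step adds at most the current case. The new case base depends only on the old case base and the current case, and the new weight table only on the old table and the current case. Moreover,*

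1. $\operatorname{cost}_M(k)\le q^{O(kq^k)}$ *for all $k$;*
2. $\operatorname{cost}_M(k)\le q^{(2+o(1))k}$ *along an infinite sequence of values of $k$.*

**Proof:** We first describe the learner with access to its history. Define *checkpoints* by

$$K_0=1,\qquad K_{i+1}=K_i\,q^{K_i}.$$

Let $\mathcal H_K$ be the finite set of lists in $\mathcal{DL}_K$ without repeated words. It represents all languages of $\mathcal{DL}_K$, and $\log|\mathcal H_K|=O(Kq^K)$.

The learner maintains a checkpoint $K$ and a length bound $\ell$, both initially $1$. It processes a case $(z,d)$ as follows.

1. Predict the label of $z$ by majority vote among the members of $\mathcal H_K$ consistent with the earlier cases, resolving ties by $0$. This is the halving method [BF72, Lit88].
2. If no member of $\mathcal H_K$ is consistent with all cases including $(z,d)$, *jump*: raise $K$ to the least checkpoint for which there is such a list, and then set $\ell=\max(K,|z|+1)$.
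3. Keep $(z,d)$ if $|z|\le\ell$ or the prediction was wrong.
4. Output the lexicographically first ordering of the case base that, with default $0$, is consistent with all cases seen.

*Step 4 is possible.* We show by induction that, in some ordering, every word seen is decided correctly by a stored case. If $z$ is kept, put it in front of the previous such ordering. No earlier word contains $z$, so this suffices.

If $z$ is discarded, then $|z|>\ell$. The present value of $\ell$ was set before the first word of length $\ell$ arrived, so all of $\mathbf A^\ell$ is stored. Choose $H\in\mathcal H_K$ consistent with all cases seen, and note that $K\le\ell$. Take first $\mathbf A^\ell$, sorted according to $H$ as in Lemma 1. Append the ordering that the induction supplied after all words shorter than $\ell$ had been read, and then the remaining cases. The first part correctly decides the words seen of length at least $\ell$. The second part correctly decides the shorter ones.

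*Size of the case base.* Let the target belong to $\mathcal{DL}_k$, where $k\ge2$ and $K_{i-1}<k\le K_i$. The checkpoint never exceeds $K_i$, so every jump starts from a checkpoint at most $K_{i-1}$. If a jump occurs at $z$, then $z$ is a shortest nonempty word on which the target differs from some list of width at most $K_{i-1}$. By Lemma 5, we always have

$$\ell\le\ell^*=\max\bigl(K_i,\ 2k+2q^{K_{i-1}}+3K_{i-1}+1\bigr).$$

A wrong prediction eliminates at least half of the consistent lists. Thus at most $1+\log_2|\mathcal H_K|$ predictions are wrong at checkpoint $K$. Summing over the checkpoints gives

$$\operatorname{cost}_M(k)\le 2q^{\ell^*}+O(K_i\,q^{K_i}).$$

Since $K_i\le kq^k$ and $\ell^*=O(kq^k)$, the first bound follows. For $k=K_i$ we have $q^{K_{i-1}}=k/K_{i-1}=o(k)$. Hence $\ell^*=(2+o(1))k$, which gives the second bound.

*Convergence.* The case base eventually stops growing. It has finitely many orderings, and an ordering that has become inconsistent stays so. Step 4 therefore stabilizes on an ordering consistent with the entire informant.

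*Removing access to the history.* The current word determines which words preceded it. Their labels can be recovered in order from the case base, by replaying the algorithm. A stored word carries its label, and a discarded word has the label predicted in Step 1. Thus the old case base and the current case determine the next step.

Finally, give the $n$-th case $(w,d)$ of the output ordering the weight $1/(2n+d)$. Unstored words receive weight $1$, which has no effect on the language. The weights of the stored cases decrease strictly along the ordering, and their finite table determines the labelled case base. The same replay therefore computes the next table from the old table and the current case. ∎

Combining the three theorems gives the exact exponents.

**Corollary**

*With $M$ ranging over the successful collectors,*

$$\min_M\ \liminf_{k\to\infty}\frac{\log_q\operatorname{cost}_M(k)}{k}=2,
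\qquad
\min_M\ \limsup_{k\to\infty}\frac{\log_q\log_q\operatorname{cost}_M(k)}{k}=1 .$$

*The learner of Theorem 3 attains both minima.*

In particular, Theorem 2 fails for every $\lambda>q$, and its "infinitely many $k$" cannot be replaced by "all large $k$".

## 5 Conclusions

For weighted cases on the standard ordering, the two types of incremental learning have very different costs. Forbidding the learner to inspect its history changes neither exponent in the corollary. The increase in storage comes from forbidding it to retrieve a discarded case. If retrieval were allowed, it could store just the words up to the least width consistent with the data, and by Lemma 1 fewer than $2q^k$ cases would suffice. Without retrieval, this number is at best essentially squared, and infinitely often it is essentially exponentiated.

This gives quantitative support to the suggestion in [Jan93] that a learner be allowed to derive missing cases. The exact order of the $o(1)$ terms remains open, as do the optimal bounds in terms of the total length of the target list.

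## References

[BF72] J. M. Barzdin and R. V. Freivald. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13:1224–1228, 1972.

[Cha33] David G. Champernowne. The construction of decimals normal in the scale of ten. *Journal of the London Mathematical Society*, 8:254–260, 1933.

[GJLS97] Christoph Globig, Klaus P. Jantke, Steffen Lange, and Yasubumi Sakakibara. On case-based learnability of languages. *New Generation Computing*, 15(1), 1997.

[GL94] Christoph Globig and Steffen Lange. On case-based representability and learnability of languages. In *Algorithmic Learning Theory (AII'94, ALT'94)*. Springer, 1994.

[Jan93] Klaus P. Jantke. Types of incremental learning. In *AAAI Spring Symposium on Training Issues in Incremental Learning*, 1993.

[Lit88] Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

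[PF91] Sara Porat and Jerome A. Feldman. Learning automata from ordered examples. *Machine Learning*, 7:109–138, 1991.

[SJL94] Yasubumi Sakakibara, Klaus P. Jantke, and Steffen Lange. Learning languages by collecting cases and tuning parameters. In *Algorithmic Learning Theory (AII'94, ALT'94)*. Springer, 1994.
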